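# Proportional Clustering: A Short Proof of Hardness in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of checking whether a selection of cluster centers is proportional. A recent paper proves that verifying metric proportional justified representation (mPJR) is coNP-complete in $\mathbb R^4$ and on a sphere in $\mathbb R^5$. It proves the same for mPJR+ at a specified level, with one unselected candidate. We give a shorter proof of all these statements. One block of colocated agents controls the radius of every violation, which removes the case analysis. One polynomial identity controls the geometry, which removes the trigonometric estimates and the rounding. The construction lies in $\mathbb R^3$ and lifts to a sphere in $\mathbb R^4$, so it also settles the three-dimensional case left open in that paper.

## 1 Introduction

How hard is it to tell whether a set of centers represents a population *proportionally*? Under mPJR, a large group with enough common candidates within a radius $r$ must also have enough selected centers within that radius (Aziz et al., 2024; Kellerhals & Peters, 2024). The requirement is imposed for every $r$.

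Two agents show why the radius matters. Put them at $-1$ and $1$, and select the center $3$ from the candidates $\{0,3\}$. For $r<1$, the pair has no common candidate. For $r\ge2$, one member is close enough to the selected center. The requirement fails exactly when $1\le r<2$. A reduction that encodes a hard problem at one radius must therefore also exclude accidental violations at all the others.

The paper *Proportional Clustering: Verification and Optimal Selection* (Anonymous, 2026) does this in four dimensions. It has three main results. Two are algorithms built on classical network-flow methods, and we do not revisit them. Our subject is the third, Theorem 5.1, which has the most involved proof. We ask:

*Can all radii be controlled at once, using only explicit integer points?*

### 1.1 Our Results

**A simpler proof.** We prove every assertion of that theorem. The only external result used is the NP-completeness of Balanced Biclique. Our instance contains *anchor agents*, and every violating group must include one. Distances from the anchors' location then bound the radius of any violation from both sides.

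**One dimension fewer.** The same proof gives hardness in $\mathbb R^3$ and on a sphere in $\mathbb R^4$. Table 1 compares the two arguments.

Table 1: The steps of the two proofs.

| Step | Anonymous (2026, Appendix D) | This paper |
|---|---|---|
| From a violation to a biclique | Three kinds of groups, two ranges of radii, three cases for the level | One argument for all groups, radii, and levels |
| Geometry | Trigonometric moment curve with fourth-order estimates | Midpoints of integer points and one identity |
| Integer coordinates | Approximation of square roots, with error analysis | Immediate |
| Common sphere | Stereographic projection, tracking the earlier gaps | The same projection, with gaps given by integrality |
| Dimension | $\mathbb R^4$; sphere in $\mathbb R^5$ | $\mathbb R^3$; sphere in $\mathbb R^4$ |

### 1.2 Related Work

Verification of approval PJR is coNP-complete by a reduction from Balanced Biclique (Aziz & Huang, 2016; Aziz et al., 2018). That reduction already uses a block of voters that every violating group must meet. Our anchors give this device the additional job of controlling the radius. He et al. (2026) introduce mPJR+ and prove hardness of both problems considered here in general metrics.

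The closest work, and the only earlier fixed-dimensional proof we know, is Anonymous (2026). We keep several of its ideas: vertices become selected centers, edges become agents, auxiliary candidates lie on an axis, and a distance ordering separates the counting from the geometry. We also follow it in using rational stereographic projection (see Bahrdt & Seybold, 2017). Its extra agents are kept out of every violation, whereas ours take part in every violation.

Our count is a bipartite version of the Hall Set reduction of Gaspers et al. (2012, Lemma 2), in which each edge is adjacent to its endpoints and to a fixed set of universal vertices. Our geometry adapts the two linked circular arcs that Edelsbrunner & Pach (2026) use to build Čech complexes with large Betti numbers in $\mathbb R^3$. We replace their arcs by parabolas, which makes the coordinates integral and the distance formula exact.

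## 2 Preliminaries

An instance has a multiset $N$ of $n$ agents, a set $M$ of distinct candidates, a metric $d$, and an integer $1\le k\le|M|$. A *selection* is a set $X\subseteq M$ of size $k$. All agents have unit weight, and the *quota* is $q=n/k$.

An agent *reaches* a candidate at radius $r$ if their distance is at most $r$. For a group $S\subseteq N$, write $A_r(S)$ for the candidates reached by some member. A candidate reached by every member is *common* to $S$.

**Definition 2.1 (mPJR).** The selection $X$ violates mPJR if there are a radius $r\ge0$, a level $\ell\in\{1,\dots,k\}$, and a group $S$ with $|S|\ge\ell q$ such that $S$ has at least $\ell$ common candidates at radius $r$ and $|X\cap A_r(S)|<\ell$.

**Definition 2.2 (mPJR+ at a specified level).** Given $\ell\in\{1,\dots,k\}$, the selection $X$ violates mPJR+ at level $\ell$ if there are a candidate $c\in M\setminus X$ and a group $S$ with $|S|\ge\ell q$ such that $|X\cap A_{r(c,S)}(S)|<\ell$. Here $r(c,S)=\max_{i\in S}d(i,c)$.

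To *verify* a condition is to decide that a given selection does not violate it.

*Balanced Biclique* asks, given a simple bipartite graph $G$ and an integer $t$, whether $G$ contains the complete bipartite graph $K_{t,t}$. It is NP-complete (Garey & Johnson, 1979, Problem GT24; Johnson, 1987).

## 3 Verification is Hard in Three Dimensions

**Theorem 3.1.** *Consider unweighted Euclidean instances with integer coordinates. The following problems are coNP-complete in $\mathbb R^3$, and also in $\mathbb R^4$ with all agents and candidates on one sphere:*

1. *verifying mPJR;*
2. *verifying mPJR+ at a level given in the input, even when $|M\setminus X|=1$.*

Appending a zero coordinate preserves distances, integrality, and a common sphere. Theorem 3.1 therefore contains Theorem 5.1 of Anonymous (2026). Appendix A gives the complete proof, whose idea is as follows.

Each graph vertex becomes a selected center, and each edge becomes an agent at the midpoint of its endpoints. We add a row of *hub* candidates near the edge agents and select an initial part of the row. The selected hubs suffice for the edge agents alone, and also for the anchors alone. A violating group must therefore contain agents of both kinds.

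This bounds the radius. The anchor must reach a hub, and by then every edge agent reaches its endpoints. The anchor cannot reach a vertex, because by then every edge agent reaches all vertices. Hence only hubs can be common, and their number caps the level. A violation now requires many edges with few endpoints, and only $K_{t,t}$ meets the count.

Theorem 3.1 also extends the repair consequence noted by Anonymous (2026). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds the fewest replacements that make a selection in $\mathbb R^3$ satisfy mPJR, since it would detect when none is needed.

## 4 Conclusion

Fixed-dimensional hardness follows from a short count and a distance identity for two parabolas. Verification of mPJR takes polynomial time on the line (Anonymous, 2026, Theorem 4.1) and is coNP-complete in every dimension from three onward. The plane remains open.

## A Proof of Theorem 3.1

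Section A.1 proves the reduction from two conditions on distances. Section A.2 meets these conditions in $\mathbb Z^3$, and Section A.3 moves the points to a sphere.

### A.1 Anchors control the radius

Let $G=(V,E)$ and $t$ be an instance of Balanced Biclique. Assume $t\ge3$ and $|E|\ge t^2$, since all other instances can be decided in polynomial time. Adding a disjoint $K_{2,3}$ raises $|E|-|V|$ by one, and adding an isolated vertex lowers it by one. Neither operation creates a $K_{t,t}$. After linearly many additions, we may thus assume

$$|E|-|V|=t^2-2t-1 .$$

Set

$$e=|E|,\qquad h=e+t^2,\qquad g=h-2t-1 .$$

The instance has the following parts.

- **Agents:** one *edge agent* for each edge, and $e$ *anchors* at a single point $z$.
- **Candidates:** the vertices in $V$, and $h$ *hubs* $c_1,\dots,c_h$.
- **Selection:** $X=V\cup\{c_1,\dots,c_g\}$.

Then $k=|V|+g=2e=n$, so the quota is $q=1$. Also $g\ge e$ because $t\ge3$, and $h\le k$ because $e\ge t^2$.

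**Required distances.** Every agent $p$ must rank the hubs in the same order:

$$d(p,c_1)<d(p,c_2)<\dots<d(p,c_h).\tag{A.1}$$

In addition, each distance in one of the following classes must be smaller than each distance in a later class:

$$
\begin{array}{ll}
\text{(I)}&\text{from an edge agent to a hub or to one of its endpoints;}\\
\text{(II)}&\text{from } z \text{ to a hub;}\\
\text{(III)}&\text{from an edge agent to a vertex that is not one of its endpoints;}\\
\text{(IV)}&\text{from } z \text{ to a vertex.}
\end{array}\tag{A.2}
$$

**Lemma A.1.** *Under (A.1) and (A.2), the following are equivalent:*

*(a) $G$ contains $K_{t,t}$.*

*(b) $X$ violates mPJR.*

*(c) After all unselected candidates except $c_{g+1}$ are deleted, $X$ violates mPJR+ at level $h$.*

*Proof.* **A biclique gives both violations.** Let $S$ consist of all anchors and the $t^2$ edge agents of a $K_{t,t}$, so $|S|=h$. Take $r=d(z,c_h)$. By (A.1) and (A.2), all $h$ hubs are common to $S$, and the only vertices reached are the $2t$ vertices of the biclique. Hence

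$$|X\cap A_r(S)|=g+2t=h-1 .$$

This proves (b). Since $r(c_{g+1},S)\le r$, it also proves (c).

**Either violation gives a biclique.** Each of (b) and (c) supplies a group $S$, a level $\ell$, and a radius $r$ such that

$$|X\cap A_r(S)|<\ell\le|S|\tag{A.3}$$

and some unselected hub is common to $S$. In (b), this is because the $\ell$ common candidates cannot all be selected. In (c), take $\ell=h$ and $r=r(c_{g+1},S)$.

By (A.1), the group reaches all $g$ selected hubs, so $|S|>g\ge e$. There are only $e$ agents of each kind. Thus $S$ contains both an anchor and an edge agent.

The anchor reaches a hub. By (A.2), every edge agent in $S$ therefore reaches its endpoints.

The anchor reaches no vertex. Otherwise, by (A.2), the edge agent would reach all of $V$, giving $|X\cap A_r(S)|=k=n$ and contradicting (A.3). So only hubs are common to $S$, and $\ell\le h$ holds in (b) as well as in (c).

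Let $F$ be the set of edges whose agents lie in $S$. Let these edges have $\alpha\ge1$ left endpoints and $\beta\ge1$ right endpoints. We have shown that

$$g+\alpha+\beta+1\ \le\ \ell\ \le\ \min\{h,\ e+|F|\}.$$

Substituting for $g$ gives $\alpha+\beta\le2t$ and $|F|-\alpha-\beta\ge t^2-2t$. Since $|F|\le\alpha\beta$,

$$(t-1)^2\le|F|-\alpha-\beta+1\le(\alpha-1)(\beta-1)\le\Big(\frac{\alpha+\beta-2}{2}\Big)^2\le(t-1)^2 .$$

Equality holds throughout. Hence $\alpha=\beta=t$ and $|F|=t^2$, so $F$ is the edge set of a $K_{t,t}$. ∎

### A.2 Integer points in three dimensions

Label the vertices with the distinct numbers $h,2h,\dots,\nu$, where $\nu=h|V|$. Put $L=3\nu^2$ and $R=2L^2$. Use the following points:

$$
\begin{array}{ll}
\text{left vertex with label } a: & u_a=(2a^2-R,\ 4La,\ 0),\\
\text{right vertex with label } b: & v_b=(R-2b^2,\ 0,\ 4Lb),\\
\text{agent of the edge } ab: & p_{ab}=\tfrac12(u_a+v_b)=(a^2-b^2,\ 2La,\ 2Lb),\\
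\text{hub number } s: & c_s=(0,0,-s),\\
\text{anchors:} & z=(0,0,R).
\end{array}
$$

The coordinates are integers, and the candidates are distinct.

**Lemma A.2.** *These points satisfy (A.1) and (A.2).*

*Proof.* Every agent has a positive third coordinate, which gives (A.1). The distances in class (II) are exactly $R+1,\dots,R+h$.

Consider an edge $ab$ and a left vertex with label $x$. Put $\delta=a^2-b^2-2x^2$, so that $\delta^2\le L^2<R$. Using $4L^2=2R$, we get

$$
\begin{aligned}
\|p_{ab}-u_x\|^2&=(R+\delta)^2+2R\big((a-2x)^2+b^2\big)\\
&=R^2+4R(a-x)^2+\delta^2 .
\end{aligned}
$$

If $x=a$, this is less than $R^2+R<(R+1)^2$. If $x\ne a$, then $|a-x|\ge h$, and it is at least $R^2+4Rh^2>(R+h)^2$. The same bounds hold for right vertices, because the isometry $(\xi_1,\xi_2,\xi_3)\mapsto(-\xi_1,\xi_3,\xi_2)$ exchanges the formulas for the two sides. Thus endpoint distances lie below class (II), and class (III) lies above it.

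The remaining comparisons need only rough bounds. Every edge agent and hub is within $2\nu^2+4L\nu$ of the origin. Every vertex is within the same distance of one of $(\pm R,0,0)$. Since $\nu\ge h\ge18$,

$$2\nu^2+4L\nu\le5L\nu\le R/10 .$$

An edge agent is therefore within $0.2R$ of each hub, which is below class (II). It is within $1.2R$ of each vertex, whereas every distance in class (IV) is at least $(\sqrt2-0.1)R>1.3R$. This proves (A.2). ∎

### A.3 A common sphere in four dimensions

Conditions (A.1) and (A.2) consist of strict inequalities between distances, so it is enough to preserve such inequalities.

**Lemma A.3.** *A finite subset of $\mathbb Z^3$ can be mapped in polynomial time to distinct integer points on one sphere in $\mathbb R^4$, preserving every strict inequality between distances.*

*Proof.* Let the positive integer $D$ bound the norms of the points, and put $\Lambda=3D^2$. The inverse stereographic projection

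$$\Psi(p)=\frac{\big(2\Lambda p,\ \|p\|^2-\Lambda^2\big)}{\|p\|^2+\Lambda^2}$$

sends each point to a rational unit vector. Expanding $2-2\langle\Psi(p),\Psi(p')\rangle$ gives

$$\frac{\Lambda^2}{4}\,\|\Psi(p)-\Psi(p')\|^2=\frac{\|p-p'\|^2}{(1+\|p\|^2/\Lambda^2)(1+\|p'\|^2/\Lambda^2)} .$$

For $x,y\ge0$, we have $1-x-y\le\frac1{(1+x)(1+y)}\le1$. The right side is therefore at most $\|p-p'\|^2$, and falls short of it by at most $4D^2\cdot2D^2/\Lambda^2=8/9$. The original squared distances are integers, so all strict inequalities survive and distinct points stay distinct.

Finally, multiply all images by the product of the denominators $\|p\|^2+\Lambda^2$. This integer has polynomial bit length, and the resulting points are integral and lie on one sphere. ∎

### A.4 Completing the proof

The instance has $2e$ agents and $|V|+h$ candidates. Its coordinates in $\mathbb Z^3$ have absolute value at most $R=18\nu^4$, which is polynomial in the size of $G$. Lemmas A.1 and A.2 thus give coNP-hardness of both problems in $\mathbb R^3$. Lemma A.3 transfers it to a sphere in $\mathbb R^4$.

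For membership in coNP, an mPJR violation is certified by $S$, $\ell$, and $r^2$. We may take $r$ to be an agent–candidate distance, because the reached sets change only at those values. An mPJR+ violation at the given level is certified by $S$ and $c$. Both certificates are checked by comparing integer squared distances and counting. This proves Theorem 3.1. ∎
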